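# Simultaneous extension of nonexpansive, strongly monotone, and Lipschitzian mappings: an exact criterion and sharp constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theorems of Kirszbraun and Minty extend mappings that satisfy one quadratic inequality. We treat systems of such inequalities, given by matrices acting on powers of an infinite-dimensional real Hilbert space. Under strict feasibility and convexity conditions, the extension property is equivalent to a statement about Schur complements. For finite nondegenerate systems of seminorm inequalities, it is equivalent to the feasibility of an explicit semidefinite program, and a linear combination of separate Kirszbraun extensions is always optimal. In particular, the best extension constant over all pairs of Hilbert norms with distortion $D\ge9$ is $(1+\sqrt D)/2$. We also obtain sharp or asymptotically sharp constants for strongly monotone Lipschitzian mappings, Hilbert couples, operator-valued mappings and causal mappings.

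**Keywords:** Kirszbraun theorem; Minty theorem; nonexpansive mapping; strongly monotone operator; resolvent; projection constant

## 1 Introduction

In what follows, $H$ is an infinite-dimensional real Hilbert space. For a mapping $f$ and points $x,x'$ of its domain, we write $\Delta x=x-x'$ and $\Delta f=fx-fx'$. An inequality involving $\Delta$ is required for all such pairs.

Jiang and Wang [1] studied hybrid steepest-descent algorithms, in the sense of Yamada [2], for mixed equilibrium problems and nonexpansive semigroups. Their operators are introduced on a convex set, but the algorithms need them on all of $H$. Two of these operators are governed by a pair of inequalities. The first is $\eta$-strongly monotone and $\kappa$-Lipschitzian:

$$\langle\Delta f,\Delta x\rangle\ge\eta\|\Delta x\|^2,\qquad \|\Delta f\|\le\kappa\|\Delta x\|.\tag{1.1}$$

The second is the resolvent $J_r$ of Ceng and Yao [3]. It is firmly nonexpansive relative to a kernel $K$, and [1] assumes that it is firmly nonexpansive in the given norm as well. Take $K(x)=\frac12\langle Qx,x\rangle$, with $Q$ self-adjoint and $0\prec\sigma I\preceq Q\preceq\nu I$, and take $\xi(x,y)=x-y$ in the notation of [1]. The two conditions then say that $f=2J_r-I$ satisfies

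$$\|\Delta f\|\le\|\Delta x\|,\qquad\|\Delta f\|_Q\le\|\Delta x\|_Q,\tag{1.2}$$

where $\|x\|_Q^2=\langle Qx,x\rangle$. In this case the remaining assumptions of [1] force $\sigma=\nu$, so that the two inequalities coincide.

We ask when a mapping that satisfies several different inequalities on a subset extends to the whole space, and how much must be lost in the constants.

For one inequality the answer is due to Kirszbraun [4], Valentine [5] and Minty [6]. Later work gave constructive extensions [7], explicit formulas [8] and extensions invariant under groups of isometries [9]. For several inequalities, Ryu *et al.* [10] showed by example that (1.1) cannot always be preserved. Linear interpolation of a single vector without loss was characterized by Lance [11] for nests of projections and by Ameur [12] for pairs of Hilbert norms. We know of no earlier exact criterion for the nonlinear problem.

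Theorems 3.1 and 3.2 provide such a criterion. They have the following consequences.

- For $\nu/\sigma\ge81$, the best extension constant for (1.2), over all $Q$, is $\frac12\bigl(1+(\nu/\sigma)^{1/4}\bigr)$.
- If the necessary $K$-functional inequalities are also assumed, the square of the best constant is asymptotic to $\frac12\log(\nu/\sigma)$ as $\nu/\sigma\to\infty$.
- Let $0\le\eta<\kappa$ in (1.1). The least Lipschitz constant that can be guaranteed for an extension with modulus $\eta-\varepsilon$ is $(\kappa^2-\eta^2)/(4\varepsilon)+O(1)$ as $\varepsilon\downarrow0$.
- For a finite-dimensional normed space $Y$, the Lipschitz extension constant from $H$ into the space of operators $Y^*\to H$ equals the projection constant of $Y$.
- For causal mappings with $n$ time steps, the extension constant is $\sqrt n$.

These statements concern arbitrary domains and constants independent of the dimension. We make no claim of sharpness in a fixed finite dimension.

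Sufficiency of the criterion is a duality argument of the kind used by Ball [13]. The main work is necessity, where we turn a matrix obstruction into a finite nonlinear counterexample. This uses Gaussian Markov chains on trees and two known devices: finite approximation of free group actions [14, 15], and the wall metric on homology covers [16].

## 2 Preliminaries

Real matrices act on the spaces $H^n$ in the usual way. For $z\in H^n$, let $[z]=(\langle z_a,z_b\rangle)_{a,b}$ be its Gram matrix. For a symmetric matrix $p$, put $p(z)=\operatorname{tr}(p[z])$. We write $|\cdot|$ for Euclidean norms, and matrices carry the operator norm unless otherwise indicated.

A mapping $f:E\subset H^n\to H^m$ *satisfies* a symmetric matrix $p$ of order $n+m$ if $p(\Delta x,\Delta f)\le0$. We consider a nonempty compact set $\mathcal P$ of such matrices (the hypotheses) and finitely many matrices $q_1,\dots,q_k$ (the conclusions), subject to:

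(H1) there is $z_*\in H^{n+m}$ with $p(z_*)<0$ for all $p\in\mathcal P$;

(H2) the lower right $m\times m$ blocks of the $q_j$ are positive semidefinite, and their sum is positive definite.

By (H2), all mappings that satisfy $q_1,\dots,q_k$ have a common Lipschitz constant $C_0$.

Let $\mathcal B$ be a subspace of $\mathbb R^N$, let $P$ be the orthogonal projection onto it, and put $P^\perp=I-P$. The *Schur complement* of $S\succeq0$ is the symmetric matrix $\Lambda(S)$ defined by

$$\langle\Lambda(S)v,v\rangle=\min_{b\in\mathcal B}\langle S(v+b),v+b\rangle.$$

Thus $\Lambda(S)P=0$. If $S\succ0$, then $\Lambda(S)=S-S(PSP)^+S$, where $+$ denotes the Moore–Penrose inverse. In that case, for every $N\times N$ matrix $V$,

$$SV-\Lambda(S)=S(PSP)^+PSV-\Lambda(S)P^\perp(I-V).\tag{2.1}$$

**Lemma 2.1** [4–6]

(i) *A Lipschitzian mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

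(ii) *Every monotone mapping on a subset of $H$ has a maximal monotone extension $A$. For $\gamma>0$, the mapping $A_\gamma=(I-(I+\gamma A)^{-1})/\gamma$ is defined on $H$ and satisfies $\gamma\|\Delta A_\gamma\|^2\le\langle\Delta A_\gamma,\Delta x\rangle$. Moreover, $A_\gamma(x+\gamma y)=y$ for $y\in Ax$.*

**Lemma 2.2** [17] *Let $g_1,\dots,g_s$ be real convex functions on a nonempty convex set. If $\inf\sum_aw_ag_a\le0$ for all nonnegative weights $w_a$, then $\inf\max_ag_a\le0$.*

**Lemma 2.3** (*cf.* [14, 15]) *Let a finitely generated free group act by measure-preserving transformations on a nonatomic standard probability space, and let $U$ be the induced representation on $L^2$. There are orthogonal representations $U_s$ on $L^2$, each with finite image, such that $U_s(g)\to U(g)$ strongly for every $g$.*

*Proof* Identify the space with $[0,1]$. By Halmos's weak approximation theorem [18], each generator is a strong limit of permutations of dyadic intervals. Finitely many such permutations generate a finite group. Since the acting group is free, these approximations define representations. □

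For the rest of this section, fix $\mathcal B$ and symmetric matrices $S_1,\dots,S_k$ with $\delta I\preceq S_j\preceq I$, where $\delta>0$. Let $\mathcal C$ be the convex cone, including $0$, generated by

$$\{\Lambda(S):S\in\operatorname{conv}\{S_1,\dots,S_k\}\}.$$

The constants $C$, and those implied by $O(\cdot)$, depend only on $N$ and $\delta$. For $G\succ0$ and a word $w=(j_1,\dots,j_\ell)$ in the letters $1,\dots,k$, put

$$W_G(w)=\bigl(I-(I-S_{j_\ell}G)\cdots(I-S_{j_1}G)\bigr)G^{-1}.$$

**Lemma 2.4** *Let $M\ge2$ be an integer, let $0<b\le1$, and put $G_r=M^{1-2r}P+bM^{-2r}P^\perp$. For every word $w$ of length $\ell$,*

$$\operatorname{dist}\Bigl(\frac1M\sum_{r=1}^MW_{G_r}(w),\ \mathcal C\Bigr)\le C\bigl(\ell M^{-1/2}+M^{2M}\bigr).$$

*Proof* Step 1. We begin with estimates at one scale. Write $G=G_r=a_rP+b_rP^\perp$, $W_t=W_G(j_1,\dots,j_t)$ and $V_t=I-GW_t$. Then $W_0=0$, $V_0=I$, and

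$$W_t-W_{t-1}=S_{j_t}V_{t-1},\qquad V_t=(I-GS_{j_t})V_{t-1}.$$

Let $|v|=1$ and $v_t=V_tv$. Each $I-G^{1/2}S_jG^{1/2}$ has norm at most one, so $|G^{-1/2}v_t|\le|G^{-1/2}v|\le b_r^{-1/2}$. Hence $|P^\perp v_t|\le1$. It follows that

$$|Pv_t|\le(1-a_r\delta)|Pv_{t-1}|+a_r,$$

and so $|Pv_t|\le1/\delta$. We obtain

$$\begin{gathered}\|V_t\|\le C,\qquad\|V_t-V_{t-1}\|\le Ca_r,\qquad\|W_t\|\le C\min\{t,1/b_r\},\\ \|PW_t\|\le C/a_r,\qquad\|P^\perp(I-V_t)\|\le Cb_rt.\end{gathered}\tag{2.2}$$

Step 2. Deleting fewer than $M^{2M}$ final letters changes each $W_{G_r}(w)$ by $O(M^{2M})$. We may therefore assume that $M^{2M}$ divides $\ell$.

For $0\le r\le M$, divide $\{1,\dots,\ell\}$ into consecutive blocks of length $M^{2r}$. Let $S_t^{(r)}$ be the mean of the matrices $S_{j_u}$ over the block containing $t$. The sequences $S^{(r-1)}-S^{(r)}$ are orthogonal for the Hilbert–Schmidt inner product summed over $t$, and their squared norms add up to at most $N\ell$. Therefore the numbers $e_r=\sum_t\|S_t^{(r-1)}-S_t^{(r)}\|$ satisfy

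$$\sum_{r=1}^Me_r\le\ell\sqrt{MN}.\tag{2.3}$$

Step 3. Suppose that $b_r\ell\le1/M$. Let $J$ be a block of length $M^{2r}$. Denote by $W_J$ the increment of $W_t$ over $J$, by $e_J$ the contribution of $J$ to $e_r$, and by $\bar S,\bar V$ the means of $S_{j_t},V_{t-1}$ over $J$.

On each subblock of length $M^{2r-2}$, the matrix $V_t$ varies by $O(1/M)$. Hence

$$W_J=\sum_{t\in J}S_t^{(r-1)}V_{t-1}+O(|J|/M)=|J|\bar S\bar V+O(|J|/M+e_J).$$

By (2.2), $PW_J=O(|J|/M)$ and $P^\perp(I-\bar V)=O(1/M)$. Identity (2.1) now gives

$$W_J=|J|\Lambda(\bar S)+O(|J|/M+e_J).$$

Summing over the blocks, we get $\operatorname{dist}(W_{G_r}(w),\mathcal C)\le C(\ell/M+e_r)$.

If $b_r\ell\ge M$, then $\|W_{G_r}(w)\|\le C\ell/M$ by (2.2). At most one index $r$ belongs to neither case, and for it $\|W_{G_r}(w)\|\le C\ell$. Averaging over $r$ and using (2.3) proves the lemma. □

For a permutation $\tau$ of a finite set and a vector-valued function $\phi$ on it, write $\nabla_\tau\phi(v)=\phi(v\tau)-\phi(v)$. Given finite families $\Sigma_1,\dots,\Sigma_k$ of permutations, let $\mathcal L_j\phi$ be the mean of $\nabla_\tau\phi$ over $\tau\in\Sigma_j$.

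**Lemma 2.5** *For every $\gamma>0$ there is $c_\gamma>0$ with the following property. For every $\varepsilon>0$ there exist a finite set $\mathcal V$, families $\Sigma_j$ of its permutations, each closed under inversion, and mappings $\xi,\zeta:\mathcal V\to H^N$, $\chi:\mathcal V\to H$, such that for all $v,v'\in\mathcal V$, all $j$ and all $\tau\in\Sigma_j$:*

(a) $\|[\nabla_\tau\xi(v)]-2S_j\|\le\gamma$ *and* $\|\nabla_\tau\chi(v)\|=1$;

(b) $\|\mathcal L_j\xi(v)+S_jP\zeta(v)\|\le\varepsilon$ *and* $\|\mathcal L_j\chi(v)\|\le\varepsilon$;

(c) $\operatorname{dist}([\xi(v)-\xi(v')],\mathcal C)\le\gamma\|\chi(v)-\chi(v')\|^2+c_\gamma$.

*Proof* Step 1. We construct a model on a tree. With $C$ from Lemma 2.4, choose $M$ so that $2CM^{-1/2}\le\gamma$, and put $c_\gamma=2CM^{2M}+1$. Given $\varepsilon$, choose $b\in(0,1]$ and an integer $d$ with $\sqrt{Nb}+\sqrt{N/d}<\varepsilon$.

Let $\Gamma$ be the free group with $d$ generators of each color $j=1,\dots,k$. Let $\Sigma_j$ consist of the generators of color $j$ and their inverses. On the Cayley tree, with edges $\{g,g\tau\}$, take independent Gaussian Markov chains $(\xi^r_g)_{g\in\Gamma}$ in $\mathbb R^N$, $1\le r\le M$, as follows. At the identity, $\xi_e^r$ is centered with covariance $G_r^{-1}$. Along an edge of color $j$ directed away from $e$,

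$$\xi^r_{g\tau}=(I-S_jG_r)\xi^r_g+n^r_{g\tau},$$

where the noises are independent centered Gaussians with covariance $2S_j-S_jG_rS_j\succeq0$.

Every $\xi_g^r$ has covariance $G_r^{-1}$. The cross-covariance along an edge is the symmetric matrix $G_r^{-1}-S_j$, so each transition is reversible. The joint law thus does not depend on the root, and it is invariant under left multiplication.

Regard

$$\xi_g=M^{-1/2}\sum_r\xi_g^r,\qquad\zeta_g=M^{-1/2}\sum_rG_r\xi_g^r$$

as elements of $(L^2)^N$. If the reduced word $g$ has length $\ell$ and color sequence $w$, then

$$[\xi_g-\xi_e]=\frac1M\sum_r\bigl(W_{G_r}(w)+W_{G_r}(w)^T\bigr).$$

Consequently, by Lemma 2.4,

$$[\xi_\tau-\xi_e]=2S_j\quad(\tau\in\Sigma_j),\qquad\operatorname{dist}([\xi_g-\xi_e],\mathcal C)<\gamma\ell+c_\gamma.\tag{2.4}$$

The vector $\mathcal L_j\xi_e+S_j\zeta_e$ is a mean of $2d$ independent noises, and its squared norm is at most $N/d$. Also $\|P^\perp\zeta_e\|^2\le Nb$. Hence

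$$\|\mathcal L_j\xi_e+S_jP\zeta_e\|<\varepsilon.\tag{2.5}$$

Step 2. We pass to a finite group. Choose an integer $R\ge2$ with $4\|\xi_e\|^2\le\gamma R$. Using Lemma 2.3, replace $\xi_g,\zeta_g$ by $U_s(g)\xi_e,U_s(g)\zeta_e$. For large $s$, the equality in (2.4) holds up to $\gamma$, the inequality in (2.4) holds for $\ell\le R$, and (2.5) holds. These statements are invariant under left multiplication.

Free groups are residually finite. We can therefore choose a normal subgroup $\Gamma_0\subset\ker U_s$ of finite index that contains no nontrivial word of length at most $R$. The mappings $\xi,\zeta$ descend to $\Gamma/\Gamma_0$, whose Cayley graph is simple and has girth greater than $R$.

Step 3. We pass to the homology cover, as in [16]. Let $\mathcal V$ consist of the pairs $(g,T)$, where $g\in\Gamma/\Gamma_0$ and $T$ is a set of edges whose set of odd-degree vertices is $\{e\}\triangle\{g\}$. Put

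$$(g,T)\tau=\bigl(g\tau,\ T\triangle\{\{g,g\tau\}\}\bigr),\qquad\xi(g,T)=\xi_g,\qquad\zeta(g,T)=\zeta_g,\qquad\chi(g,T)=\mathbf 1_T.$$

Only finitely many vectors occur, so we may place them in $H$. For fixed $v$, the vectors $\nabla_\tau\chi(v)$ are orthonormal. Thus $\|\mathcal L_j\chi(v)\|=(2d)^{-1/2}$, and (a) and (b) follow.

For distinct $v=(g,T)$ and $v'=(g',T')$, put $\ell=\|\chi(v)-\chi(v')\|^2=|T\triangle T'|$. If $\ell\le R$, then $T\triangle T'$ is a nonempty forest with at most two vertices of odd degree. It is therefore a path of length $\ell$ from $g$ to $g'$, and (2.4) gives (c). If $\ell>R$, then $\|[\xi(v)-\xi(v')]\|\le4\|\xi_e\|^2\le\gamma\ell$, which again gives (c). □

## 3 Main results

A *test* consists of an integer $N$, a subspace $\mathcal B\subset\mathbb R^N$, positive semidefinite $N\times N$ matrices $S_1,\dots,S_k$, and a matrix $Z=\binom XY$, where $X$ is $n\times N$ and $Y$ is $m\times N$. The test is *admissible* if

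$$\operatorname{tr}\Bigl(p\,Z\,\Lambda\Bigl(\sum_js_jS_j\Bigr)Z^T\Bigr)\le0\qquad\text{for all }p\in\mathcal P\text{ and }s_1,\dots,s_k>0.$$

Its *value* is

$$\inf\Bigl\{\sum_j\operatorname{tr}(q_jZ'S_jZ'^T):\ Z'=\binom X{Y'},\ \text{the rows of }Y'-Y\text{ lie in }\mathcal B\Bigr\}.$$

**Theorem 3.1** *Assume* (H1) *and* (H2). *The following statements are equivalent.*

(i) *Every mapping $f:E\subset H^n\to H^m$ that satisfies all $p\in\mathcal P$ has an extension $F:H^n\to H^m$ that satisfies $q_1,\dots,q_k$.*

(ii) *Every admissible test has value at most zero.*

*If these statements fail, then* (i) *fails for a finite set $E$.*

*Proof* Step 1. We show that (ii) implies (i). We may assume that $E$ contains a point $x_0$. We seek $F$ in the product of the weakly compact balls $\|Fx-fx_0\|\le C_0\|x-x_0\|$. By (H2), each required inequality defines a weakly closed set. It therefore suffices to construct $F$ on a finite set $\mathcal V\ni x_0$, with $E$ replaced by $E\cap\mathcal V$.

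Put $z(v)=(v,fv)$ on $E$ and $z(v)=(v,0)$ elsewhere. The components of these vectors span a finite-dimensional space $H_0$. Given weights $w^j_{uv}\ge0$, define a test on $\mathbb R^N=H_0^{\mathcal V}$ by

$$\langle S_j\phi,\phi\rangle=\sum_{u,v}w_{uv}^j\|\phi(u)-\phi(v)\|^2,\qquad\mathcal B=\{\phi:\phi|_E=0\}.$$

The rows of $Z$ are the $n+m$ components of $z$.

For nonnegative weights that are not all zero,

$$\min_a\sum_uw_u\|a-\phi(u)\|^2=\frac1{2\sum_uw_u}\sum_{u,u'}w_uw_{u'}\|\phi(u)-\phi(u')\|^2.$$

Eliminating the points of $\mathcal V\setminus E$ one at a time therefore gives

$$Z\Lambda\Bigl(\sum_js_jS_j\Bigr)Z^T=\sum_{u,v\in E}c_{uv}[z(u)-z(v)]$$

with $c_{uv}\ge0$. Thus the test is admissible.

By (ii), the infimum of $\sum_{j,u,v} w^j_{uv}q_j(u-v,Fu-Fv)$ over all extensions $F$ of $f$ to $\mathcal V$ is at most zero. Lemma 2.2 gives the same for $\max_{j,u,v}q_j(u-v,Fu-Fv)$. By (H2), this maximum is continuous, convex and coercive in $F$, so its infimum is attained.

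Step 2. For the converse, suppose that an admissible test has positive value. We first normalize it.

Put $\bar S=\sum_jS_j$. After projecting $\mathcal B$ and the rows of $Z$ onto $(\ker\bar S)^\perp$, we may assume $\bar S\succ0$. Replacing each $S_j$ by $S_j+\delta'\bar S$ preserves admissibility. It lowers the value by at most a constant times $\delta'$, because (H2) bounds $\sum_jq_j(x,y)$ below by a multiple of $-\|x\|^2$. After scaling, we may thus assume $\delta I\preceq S_j\preceq I$ for some $\delta>0$.

The infimum defining the value is now attained. Since $\Lambda(S)P=0$, we may take $Y$ itself to be the minimizer. If $\pi$ denotes the projection onto the last $m$ coordinates, then

$$\beta:=\sum_j\operatorname{tr}(q_jZS_jZ^T)>0,\qquad\sum_j\pi q_jZS_jP=0.\tag{3.1}$$

By (H1) and compactness, we can perturb and rescale $z_*=(x_*,y_*)$ so that $x_*\ne0$ and

$$p(z_*)\le-\|Z^TpZ\|_1\qquad(p\in\mathcal P),\tag{3.2}$$

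where $\|\cdot\|_1$ is the trace norm.

Step 3. We construct $f$. Apply Lemma 2.5 with $0<\gamma\le1$ and $\varepsilon>0$. Let $(e_v)_{v\in\mathcal V}$ be orthonormal, and define

$$\begin{aligned}z(v)=(x(v),y(v))&=Z\xi(v)\oplus\bigl(\sqrt\gamma\,z_*\otimes\chi(v)\bigr)\oplus0,\\ \hat z(v)=(\hat x(v),\hat y(v))&=Z\xi(v)\oplus\bigl(\sqrt\gamma\,z_*\otimes\chi(v)\bigr)\oplus\bigl(\sqrt{c_\gamma}\,z_*\otimes e_v\bigr).\end{aligned}$$

The sums and tensor products are taken in each component, and the resulting vectors are embedded isometrically in $H$.

The points $\hat x(v)$ are distinct, so we may define $f\hat x(v)=\hat y(v)$. For $v\ne v'$ and $p\in\mathcal P$,

$$p(\hat z(v)-\hat z(v'))=\operatorname{tr}\bigl(Z^TpZ\,[\xi(v)-\xi(v')]\bigr)+\bigl(\gamma\|\chi(v)-\chi(v')\|^2+2c_\gamma\bigr)p(z_*).$$

Admissibility says that $\operatorname{tr}(Z^TpZ\,\cdot\,)$ is nonpositive on $\mathcal C$. Hence Lemma 2.5(c) and (3.2) show that $f$ satisfies every $p\in\mathcal P$.

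Step 4. Suppose that $f$ has an extension $F$ as in (i), and put $u(v)=Fx(v)-y(v)$. Below, $C$ is independent of $\gamma$ and $\varepsilon$. Comparing $Fx(v)$ with $F\hat x(v)=\hat y(v)$ gives $\|u(v)\|\le C\sqrt{c_\gamma}$.

Let $\mathbb E_j$ denote the mean over $v\in\mathcal V$ and $\tau\in\Sigma_j$. Since $\Sigma_j$ is closed under inversion,

$$\mathbb E_j\langle\nabla_\tau\phi,\nabla_\tau u\rangle=-2\,\mathbb E_v\langle\mathcal L_j\phi,u\rangle.$$

Expand the inequalities for $F$ at the pairs $x(v\tau),x(v)$. The terms quadratic in $u$ are nonnegative by (H2), so

$$0\ge\sum_j\mathbb E_j\,q_j\bigl(\nabla_\tau z+(0,\nabla_\tau u)\bigr)\ge\sum_j\mathbb E_j\,q_j(\nabla_\tau z)-4\,\mathbb E_v\Bigl\langle\sum_j\pi q_j\mathcal L_jz,\ u\Bigr\rangle.$$

The first sum on the right is at least $2\beta-C\gamma$, by Lemma 2.5(a). By Lemma 2.5(b) and (3.1), $\|\sum_j\pi q_j\mathcal L_jz(v)\|\le C\varepsilon$. Consequently

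$$0\ge2\beta-C\gamma-C\varepsilon\sqrt{c_\gamma}.$$

Since $c_\gamma$ does not depend on $\varepsilon$, choosing first $\gamma$ and then $\varepsilon$ small gives a contradiction. □

Condition (ii) involves tests of every size. For inequalities between seminorms it reduces to one finite system.

**Theorem 3.2** *Let $(A_i,B_i)$ and $(C_j,D_j)$ be finite nonempty families of matrices, where $A_i,C_j$ have $n$ columns and $B_i,D_j$ have $m$ columns. Assume that each $A_i\ne0$ and that $\bigcap_j\ker D_j=\{0\}$. The following statements are equivalent.*

(i) *Every $f:E\subset H^n\to H^m$ with $\|B_i\Delta f\|\le\|A_i\Delta x\|$ for all $i$ has an extension $F:H^n\to H^m$ with $\|D_j\Delta F\|\le\|C_j\Delta x\|$ for all $j$.*

(ii) *There are matrices $R_i$ and numbers $s_{ij}\ge0$ such that, for all $j$ and all real vectors $w_i$,*

$$\sum_iR_iB_i=I,\qquad\sum_is_{ij}A_i^TA_i\preceq C_j^TC_j,\qquad\Bigl|D_j\sum_iR_iw_i\Bigr|^2\le\sum_is_{ij}|w_i|^2.\tag{3.3}$$

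*In that case one may take*

$$Fx=\sum_iR_iT_i(A_ix),\tag{3.4}$$

*where $T_i$ is any everywhere defined nonexpansive extension of $A_ix\mapsto B_ifx$.*

The last condition in (3.3) is a linear matrix inequality after taking a Schur complement. Thus (ii) is a semidefinite feasibility problem.

*Proof* Step 1. Assume (ii). The mappings $T_i$ exist by Lemma 2.1, and the first condition in (3.3) shows that (3.4) extends $f$. The other two give

$$\|D_j\Delta F\|^2\le\sum_is_{ij}\|A_i\Delta x\|^2\le\|C_j\Delta x\|^2.$$

Step 2. Suppose that (ii) fails. Let $\mathcal G$ consist of the tuples $(T,(\alpha_j),(\beta_j))$, with $\alpha_j,\beta_j$ symmetric, such that

$$T=\sum_iR_iB_i,\qquad\alpha_j\succeq\sum_is_{ij}A_i^TA_i,\qquad\beta_j\succeq\sum_is_{ij}^{-1}D_jR_iR_i^TD_j^T$$

for some $R_i$ and $s_{ij}>0$. This is a convex cone, because $(R,s)\mapsto RR^T/s$ is matrix convex and homogeneous.

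The point $\omega=(I,(C_j^TC_j),(I))$ is not in the closure of $\mathcal G$. Indeed, along a sequence tending to $\omega$, the $s_{ij}$ would be bounded because $A_i\ne0$. The $R_i$ would then be bounded because $\bigcap_j\ker D_j=\{0\}$. Since $|D_j\sum_iR_iw_i|^2\le\|\beta_j\|\sum_is_{ij}|w_i|^2$, a cluster point would satisfy (3.3).

By separation, there is a functional

$$\sum_j\operatorname{tr}(\Phi_j\alpha_j)+\sum_j\operatorname{tr}(\Psi_j\beta_j)-2\operatorname{tr}(\Xi T)$$

that is nonnegative on $\mathcal G$ and negative at $\omega$. Necessarily $\Phi_j,\Psi_j\succeq0$, and by a small perturbation we may assume $\Psi_j\succ0$.

For $s_j>0$, put $\Psi(s)=\sum_js_j^{-1}D_j^T\Psi_jD_j\succ0$. Fix $i$, and take $s_{ij}=s_j$ and $R_i=\Psi(s)^{-1}\Xi^TB_i^T$. For $i'\ne i$, take $R_{i'}=0$ and let $s_{i'j}\downarrow0$. Nonnegativity of the functional gives

$$\operatorname{tr}\bigl(B_i\Xi\Psi(s)^{-1}\Xi^TB_i^T\bigr)\le\sum_js_j\operatorname{tr}(A_i\Phi_jA_i^T).\tag{3.5}$$

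Step 3. We build a test for the forms $\|B_iy\|^2-\|A_ix\|^2$ and $\|D_jy\|^2-\|C_jx\|^2$, which satisfy (H1) and (H2). If $D_j$ has $d_j$ rows, let

$$\mathbb R^N=\mathcal K'\oplus\mathcal K'',\qquad\mathcal K'=\bigoplus_j\mathbb R^n,\qquad\mathcal K''=\bigoplus_j\mathbb R^{d_j}.$$

Let $S_j$ project onto the two $j$th summands. Let $X$ have blocks $\Phi_j^{1/2}$ on $\mathcal K'$ and vanish on $\mathcal K''$. Let $\Pi$ have blocks $D_j^T\Psi_j^{1/2}$ on $\mathcal K''$ and vanish on $\mathcal K'$. Put

$$\mathcal B=\mathcal K''\cap\ker\Pi,\qquad Y=\Xi(\Pi\Pi^T)^{-1}\Pi.$$

For $S=\sum_js_jS_j$, the Schur complement is the direct sum of $S$ on $\mathcal K'$ and $\Pi^T\Psi(s)^{-1}\Pi$ on $\mathcal K''$. Hence

$$X\Lambda(S)X^T=\sum_js_j\Phi_j,\qquad Y\Lambda(S)Y^T=\Xi\Psi(s)^{-1}\Xi^T,$$

and the test is admissible by (3.5).

Every competitor $Y'$ has blocks $Y_j$ on $\mathcal K''$ with $\sum_jY_j\Psi_j^{1/2}D_j=\Xi$. Expanding $\sum_j\|D_jY_j-\Psi_j^{1/2}\|_{HS}^2\ge0$, we find

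$$\sum_j\bigl(\|D_jY_j\|_{HS}^2-\operatorname{tr}(C_j\Phi_jC_j^T)\bigr)\ge2\operatorname{tr}\Xi-\sum_j\operatorname{tr}\Psi_j-\sum_j\operatorname{tr}(C_j\Phi_jC_j^T)>0.$$

The test has positive value, so (i) fails by Theorem 3.1. □

We now return to (1.2). For $c>1$, let $e(c)$ be the infimum of the numbers $L$ with the following property: for every $Q$ with $\sigma I\preceq Q\preceq\nu I$ and $\nu/\sigma=c$, every $f:E\subset H\to H$ satisfying (1.2) has an extension to $H$ that is $L$-Lipschitzian in both norms.

Consider also the quadratic $K$-functionals

$$\|x\|_{(t)}^2=\min_{x=u+v}\bigl(\|u\|^2+t^{-1}\|v\|_Q^2\bigr)=\langle Q(t+Q)^{-1}x,x\rangle,\qquad t>0.$$

A mapping that satisfies (1.2) on all of $H$ is nonexpansive in each of these norms, as one sees by passing through the intermediate point $x'+v$. Define $e^*(c)$ like $e(c)$, but only for mappings that are nonexpansive in every $\|\cdot\|_{(t)}$. For two-point domains this stronger hypothesis permits extension without loss [12].

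**Theorem 3.3**

(i) *$e(c)\ge(1+c^{1/4})/2$ for every $c>1$, with equality for $c\ge81$.*

(ii) *$e^*(c)^2/\log c\to1/2$ as $c\to\infty$.*

*Proof* Step 1. We specialize Theorem 3.2. Let $Q$ be a diagonal matrix acting on $H^n\cong H$. Take $A_i=B_i=\beta_i(Q)^{1/2}$ for positive functions $\beta_i$, and take $D_j=Q^{j/2}$ and $C_j=LD_j$ for $j=0,1$.

Suppose that the extension property holds. For a coordinate vector $e_\lambda$ with eigenvalue $\lambda$, put $\theta_i=\langle R_iB_ie_\lambda,e_\lambda\rangle$. Then (3.3), with $w_i=u_iB_ie_\lambda$, gives for all real $u_i$

$$\sum_i\theta_i=1,\qquad\sum_is_{ij}\beta_i(\lambda)\le L^2\lambda^j,\qquad\lambda^j\Bigl(\sum_i\theta_iu_i\Bigr)^2\le\sum_is_{ij}\beta_i(\lambda)u_i^2.\tag{3.6}$$

Step 2. We prove (i). Put $\rho=c^{1/4}$, and take $Q=\operatorname{diag}(\rho^{-2},1,\rho^2)$ and $\beta_i(\lambda)=\lambda^i$ for $i=0,1$. Use the last part of (3.6) at $\lambda=1$ and the middle part at $\lambda=\rho^{\pm2}$. This gives

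$$(\theta_0+\rho\theta_1)^2\le s_{00}+\rho^2s_{10}\le L^2,\qquad(\rho\theta_0+\theta_1)^2\le\rho^2s_{01}+s_{11}\le L^2.$$

Since $\theta_0+\theta_1=1$, it follows that $2L\ge1+\rho$.

Now let $\rho\ge3$, and scale an arbitrary $Q$ so that its spectrum lies in $[\rho^{-2},\rho^2]$. Put $a=(1+\rho)/4\ge1$. For $0\le\theta\le1$,

$$\rho^2\theta^2(1-\theta)^2\le(a-\theta^2)\bigl(a-(1-\theta)^2\bigr).\tag{3.7}$$

Indeed, with $w=\theta(1-\theta)$ this reads $(\rho^2-1)w^2-2aw-a(a-1)\le0$. The left side is convex in $w$ and nonpositive at $w=0$ and $w=1/4$.

The function $\rho(1-\theta)^2/(a-\theta^2)$ decreases strictly from $\rho/a$ to $0$ on $[0,1)$. Let $\theta(\lambda)$ be its inverse, extended by zero for $\lambda\ge\rho/a$. By (3.7),

$$\theta^2+\rho(1-\theta)^2/\lambda\le a,\qquad\rho\lambda\theta^2+(1-\theta)^2\le a.$$

Let $F_0$ and $F_1$ be nonexpansive extensions of $f$ for $\|\cdot\|$ and $\|\cdot\|_Q$, respectively, and put $F=\theta(Q)F_0+(I-\theta(Q))F_1$. The spectral theorem and the Cauchy–Schwarz inequality yield

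$$\|\Delta F\|^2\le a\|\Delta F_0\|^2+\frac a\rho\|\Delta F_1\|_Q^2\le a(1+\rho)\|\Delta x\|^2,$$

$$\|\Delta F\|_Q^2\le\frac a\rho\|\Delta F_0\|^2+a\|\Delta F_1\|_Q^2\le a(1+\rho)\|\Delta x\|_Q^2.$$

As $a(1+\rho)=(1+\rho)^2/4$, this proves (i).

Step 3. We prove the upper bound in (ii). Assume $I\preceq Q\preceq cI$. Fix $M>2$, and put $\mu=1+1/M$ and $J=[1/M,Mc]$. Choose a finite grid $(t_i)$ in $J$ that includes the endpoints and has consecutive ratios at most $\mu$.

For every $t>0$ there is $t_i$ such that $(t_i+\lambda)/(t+\lambda)$ varies by a factor of at most $\mu$ on $[1,c]$. A mapping that is nonexpansive for $\|\cdot\|_{(t_i)}$ is then $\sqrt\mu$-Lipschitzian for $\|\cdot\|_{(t)}$. Thus $f$ has extensions $F_t$, piecewise constant in $t\in J$, with $\|\Delta F_t\|_{(t)}^2\le\mu\|\Delta x\|_{(t)}^2$.

The function $h(\lambda)=\int_J\lambda(t+\lambda)^{-2}dt$ is at least $1-2/M$ on $[1,c]$. Define the extension

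$$F=h(Q)^{-1}\int_JQ(t+Q)^{-2}F_t\,dt.$$

Both $\int_0^\infty\lambda t(t+\lambda)^{-3}dt$ and $\int_0^\infty\lambda^2(t+\lambda)^{-3}dt$ equal $1/2$. By the Cauchy–Schwarz inequality, for $j=0,1$,

$$\|Q^{j/2}\Delta F\|^2\le\frac1{2(1-2/M)^2}\int_J\|\Delta F_t\|_{(t)}^2\,t^{j-1}dt\le\frac{\mu\log(1+Mc)}{2(1-2/M)^2}\|Q^{j/2}\Delta x\|^2.$$

Letting $c\to\infty$ and then $M\to\infty$ gives $\limsup e^*(c)^2/\log c\le1/2$.

Step 4. We prove the lower bound in (ii). Let $c>M^2$. Choose a diagonal $Q$ whose eigenvalues run from $1$ to $c$ with consecutive ratios at most $\mu$, and take $\beta_i(\lambda)=\lambda/(t_i+\lambda)$. By the property of the grid, (3.6) is available for every $L>\sqrt\mu\,e^*(c)$.

Use $u_i=t_i/(t_i+\lambda)$ for $j=0$ and $u_i=\lambda/(t_i+\lambda)$ for $j=1$. The two sums $\sum_i\theta_iu_i$ add up to $1$, so

$$\frac12\le\sum_i\frac{s_{i0}\lambda t_i^2+s_{i1}\lambda^2}{(t_i+\lambda)^3}$$

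at every eigenvalue. The same holds throughout $[1,c]$ with $1/(2\mu^2)$ on the left. Integrate against $d\lambda/\lambda$ over $[M,c/M]$, and use

$$\int_0^{c/M}\frac{t^2\,d\lambda}{(t+\lambda)^3}\le\frac{1+2/M}2\cdot\frac c{t+c},\qquad\int_M^\infty\frac{\lambda\,d\lambda}{(t+\lambda)^3}\le\frac{1+2/M}2\cdot\frac1{t+1}.$$

The middle part of (3.6), at $(j,\lambda)=(0,c)$ and $(1,1)$, then gives

$$\frac{\log(c/M^2)}{2\mu^2}\le(1+2/M)L^2.$$

Letting $c\to\infty$ and then $M\to\infty$ proves (ii). □

In particular, whenever $\sigma<\nu$, there are a quadratic kernel and finite data that satisfy both firm nonexpansiveness inequalities, although no mapping on all of $H$ satisfying both agrees with the data.

The pair (1.1) contains a mixed term, so we treat it by Theorem 3.1.

**Theorem 3.4** *Let $0\le\eta<\kappa$, $\varrho=\sqrt{\kappa^2-\eta^2}$ and $\varepsilon\ge0$. Let $L(\varepsilon)$ be the infimum of the numbers $L$ such that every $f:E\subset H\to H$ satisfying* (1.1) *has an $L$-Lipschitzian extension $F:H\to H$ with $\langle\Delta F,\Delta x\rangle\ge(\eta-\varepsilon)\|\Delta x\|^2$. Then $L(0)=\infty$, and for $\varepsilon>0$,*

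$$\frac{\varrho^2}{4\varepsilon}+\eta-\varepsilon\le L(\varepsilon)\le\frac{\varrho^2}{4\varepsilon}+\eta+\varrho.$$

*Proof* Step 1. Let $\varepsilon>0$. The mapping $f-\eta I$ is monotone and $\varrho$-Lipschitzian. Let $A$ be a maximal monotone extension of it, and let $T$ be a $\varrho$-Lipschitzian extension. Put $\gamma=4\varepsilon/\varrho^2$ and $G=A_\gamma\circ(I+\gamma T)$. By Lemma 2.1, $G$ extends $f-\eta I$, and

$$\gamma\|\Delta G\|^2\le\langle\Delta G,\Delta x\rangle+\gamma\varrho\|\Delta G\|\|\Delta x\|.$$

Hence $G$ is $(1/\gamma+\varrho)$-Lipschitzian, and $\langle\Delta G,\Delta x\rangle\ge-\varepsilon\|\Delta x\|^2$. The extension $F=\eta I+G$ gives the upper bound.

Step 2. Suppose that $L$ has the stated property. Then $L\ge\kappa$, as $f=\kappa I$ shows. Put $\eta'=\eta-\varepsilon$, and write the conclusions as

$$q_1=2L(\eta'\|x\|^2-\langle x,y\rangle),\qquad q_2=\|y\|^2-L^2\|x\|^2.$$

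Condition (H2) is clear, and (H1) holds because $\eta<\kappa$. Take the test

$$S_1=\operatorname{diag}(1,1,0),\quad S_2=\operatorname{diag}(0,0,1),\quad\mathcal B=\mathbb R(0,1,-1),\quad X=(1,\alpha,-\alpha),\quad Y=(\eta,\varrho,0).$$

It is admissible, because

$$Z\Lambda(s_1S_1+s_2S_2)Z^T=s_1\begin{pmatrix}1&\eta\\ \eta&\eta^2+\frac{s_2}{s_1+s_2}\varrho^2\end{pmatrix}.$$

The competitors are $Y'=(\eta,\varrho-u,u)$. The minimum occurs at $u=-L\alpha$ and equals

$$-2L\bigl(\varepsilon+\alpha\varrho+(L-\eta')\alpha^2\bigr).$$

With $\alpha=-\varrho/(2(L-\eta'))$, Theorem 3.1 gives $4\varepsilon(L-\eta')\ge\varrho^2$. □

For the last result, let $Y$ be $\mathbb R^m$ with an arbitrary norm. Its projection constant $\lambda(Y)$ is the infimum of the norms of projections onto an isometric copy of $Y$ in an $\ell_\infty$ space; it does not depend on the copy. Let $\mathcal L(Y^*,H)$ be the space of linear operators with the operator norm. Let $\pi_j:H^n\to H^j$ be the projection onto the first $j$ coordinates.

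**Corollary 3.5**

(i) *The best constant $L$ such that every nonexpansive mapping from a subset of $H$ into $\mathcal L(Y^*,H)$ has an $L$-Lipschitzian extension to $H$ is $\lambda(Y)$.*

(ii) *The best constant $L$ such that every $f:E\subset H^n\to H^n$ with $\|\pi_j\Delta f\|\le\|\pi_j\Delta x\|$ for all $j$ has an extension to $H^n$ with $\|\pi_j\Delta F\|\le L\|\pi_j\Delta x\|$ for all $j$ is $\sqrt n$.*

*Proof* (i) Under a change of norm on $Y$, both constants change by at most the distortion factor. We may therefore assume that $\|y\|_Y=\max_i|B_iy|$ for finitely many row vectors $B_i$. Then $\mathcal L(Y^*,H)$ is $H^m$ with the norm $\max_i\|B_iy\|$.

Apply Theorem 3.2 with $n=1$, $A_i=1$, $D_j=B_j$ and $C_j=L$. By (3.3), the mapping $w\mapsto\sum_iR_iw_i$ is a left inverse of the embedding $y\mapsto(B_iy)_i$, with norm at most $L$ from $\ell_\infty$ to $Y$. Conversely, such a left inverse satisfies (3.3) with $s_{ij}=L|B_jR_i|$.

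(ii) Extending the $j$th component of $f$ as a nonexpansive function of $\pi_jx$ gives $L\le\sqrt n$.

Conversely, apply Theorem 3.2 with $A_i=B_i=\pi_i$, $D_j=\pi_j$ and $C_j=L\pi_j$. For $j<i$, the second condition in (3.3) forces $s_{ij}=0$, and the third then forces $\pi_jR_i=0$. The $(i,i)$ entry of the identity $\sum_hR_h\pi_h=I$ now gives $(R_i)_{ii}=1$, so $s_{in}\ge1$. Evaluating the second condition at the first coordinate vector, we obtain $L^2\ge\sum_is_{in}\ge n$. □
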